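# Global Task-Space Consensus of Networked Robotic Systems With a Common Workspace: Exact Manipulability Under Transient External Torques

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies task-space consensus of rigid robots with unknown kinematic and dynamic parameters, gravity included, on directed graphs with a spanning tree and constant delays. We construct a distributed controller that needs no nonsingularity assumption on the true or estimated Jacobians, no parameter bounds, and no measurement of task-space velocity or force. It tolerates white noise in the task-space position. We assume real-analytic regressors, exact joint measurements, a common clock, and bounded external torques that remain integrable after multiplication by some positive power of time.

Suppose that the workspaces of the root robots intersect. From every initial state, almost surely, the roots converge to a point of the intersection nearest to an explicit weighted sum of the initial values and the external impulses. So does every other robot that can reach this point. For revolute arms on a strongly connected graph, consensus is therefore achievable if and only if the workspaces meet. An operator at a root whose workspace lies in no hyperplane can place the limit anywhere in the intersection with arbitrarily small torque. The controller uses a slowly vanishing probing motion, and we show that the exact formula cannot in general be combined with exponential settling.

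## I. Introduction

Teleoperation and cooperative handling require several robots to bring their end-effectors into agreement, often while a person guides one of them. A theory of this problem should say when agreement is reached, where it is reached, and how the person can change that place. These questions are difficult because the robots are nonlinear and their models are uncertain.

Consensus schemes for robots may be divided according to the space in which agreement is sought. In the joint space, adaptive consensus on delayed directed graphs is obtained in [2], and the limit is made explicit in [3]. Irregular delays and switching topologies are treated in [4]–[6]. In the task space, heterogeneous robots are considered in [7]. Uncertain kinematics is handled in [8], [9] with the adaptive Jacobian technique of [10], and task-space velocity measurement is avoided in [1], [11], [12].

The closest result is Theorem 1 of Wang and Xie [1]. It gives task-space consensus under uncertain kinematics and dynamics on directed graphs with a spanning tree and constant delays. When an integral gain $\alpha$ is positive, the limit in free motion is a scaled weighted average of the initial values. The theorem presupposes that the true and estimated Jacobians stay nonsingular along the closed-loop motion. To our knowledge, the other task-space schemes above need similar rank conditions. Such a condition can fail in simple cases, since workspaces are not convex and the predicted limit may be unreachable (Section V-A).

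A second issue is manipulability, the extent to which an external torque can move the consensus value. It is introduced in [1], with $1/\alpha$ as its index, and developed in [6], [13]. These works infer infinite manipulability from upper bounds on input-output gains, which does not show that a given displacement can be produced. With unknown gravity, the final position under [1] can in fact be independent of the operator's torque even for $\alpha=0$ (Section V-B). Sensorless methods recover the torque from a known or previously identified model [14], [15]. Here the model must be learned while the operator may be acting.

In this paper, we address both issues for robots with real-analytic regressors, exact joint measurements and a common clock, under transient external torques in the sense of (4). The contributions are as follows.

1. The rank conditions are replaced by a condition on the workspaces alone. For revolute arms on a strongly connected graph, this condition is necessary for every controller. Convergence is global and holds almost surely under persistent task-space noise.
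2. The limit is given by an exact formula that includes the external torques. It reduces to the value in [1] in free motion whenever all robots can reach that value.
3. Infinite manipulability is proved by constructing the operator's torque at any root whose workspace lies in no hyperplane. It holds together with the explicit limit, whereas [1] associates these two properties with $\alpha=0$ and $\alpha>0$, respectively.
4. The consensus result extends to closed joint controllers that track well enough. With a different limit, it also extends to jointly strongly connected switching networks with varying delays.

Several ingredients are known. We use the Slotine–Li servo [16], the energy regression of [17], the momentum balance of [14], diminishing excitation [18], and medians of block estimates [19]. The network filter is the delayed protocol of [2], [3], driven as in dynamic consensus [20]. Projection-based consensus [21], [22] requires convex sets, so we use instead a monotone bidding rule related to leapfrog set intersection [23] and constraints consensus [24]. Combining a proximal term with the Łojasiewicz inequality is familiar from [25].

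## II. Preliminaries

### A. Graph Theory

The $n$ robots are the vertices of a directed graph. An edge $(i,j)$ means that robot $i$ receives from robot $j\ne i$, with weight $w_{ij}>0$ and constant delay $T_{ij}\ge0$. Otherwise $w_{ij}=0$. The Laplacian is $\mathcal L_w=\mathrm{diag}[\sum_jw_{ij}]-[w_{ij}]$.

A *root* is a vertex to which every other vertex has a directed path. The graph has a directed spanning tree when the set $\mathcal R$ of roots is nonempty. The roots then form a strongly connected subgraph and receive only from one another.

*Lemma 1 ([26]):* If the graph has a directed spanning tree, zero is a simple eigenvalue of $\mathcal L_w$. It has the right eigenvector $1_n$ and a nonnegative left eigenvector $\gamma$ with $\sum_i\gamma_i=1$, and $\gamma_i>0$ exactly when $i\in\mathcal R$.

We write $\kappa=1/(1+\sum_{i,j}\gamma_iw_{ij}T_{ij})$.

### B. Kinematics and Dynamics of Robotic Systems

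Robot $i$ has joint position $q_i\in\mathbb R^{m_i}$ and task-space position $x_i\in\mathbb R^m$, with no relation required between $m_i$ and $m$. Its model is

$$x_i=f_i(q_i),\qquad \dot x_i=J_i(q_i)\dot q_i,\tag{1}$$

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i+\tau_{h,i}.\tag{2}$$

Here $\tau_i$ is the control torque, $\tau_{h,i}$ is the unmeasured external torque, and $g_i=\nabla U_i$. We assume the following standard properties [27]. Analyticity holds for every serial arm with revolute and prismatic joints.

*Property 1:* $f_i=\Theta_i\phi_i$, where $\Theta_i$ is an unknown constant matrix and $\phi_i$ is a known vector of linearly independent real-analytic functions on $\mathbb R^{m_i}$.

*Property 2:* $M_i$ is symmetric and uniformly positive definite. The matrix $C_i$ is formed from the Christoffel symbols, so that $\dot M_i=C_i+C_i^T$.

*Property 3:* $M_i$ and $U_i$ are linear in an unknown constant vector $\vartheta_i$, with known real-analytic coefficients. Hence, for known $Y_i$ and $\psi_i$,

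$$M_i\dot v+C_iv+g_i=Y_i(q_i,\dot q_i,v,\dot v)\vartheta_i,\qquad \tfrac12\dot q_i^TM_i\dot q_i+U_i=\psi_i^T(q_i,\dot q_i)\vartheta_i .$$

The constant $1$ and the entries of $\psi_i$ are taken to be linearly independent. This loses no generality, because a linear relation allows one parameter to be eliminated without changing (2).

Each robot is given a compact box $\mathcal Q_i$ of permitted joint set points. Its *workspace* is the unknown set $\mathcal X_i=f_i(\mathcal Q_i)$. For a revolute arm we take $\mathcal Q_i=[-\pi,\pi]^{m_i}$, so that $\mathcal X_i$ contains every reachable point. We put $\mathcal X=\bigcap_{i\in\mathcal R}\mathcal X_i$.

Robot $i$ measures $q_i$, $\dot q_i$, and the output $\nu_i$ of a task-space sensor,

$$d\nu_i=x_i\,dt+\Sigma_i\,dB_i .\tag{3}$$

The constant matrix $\Sigma_i$ is unknown and may be zero. The $B_i$ are Brownian motions for a common filtration, with respect to which the external torques are progressively measurable. An external torque is called *transient* if, almost surely, it is bounded and

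$$\int_0^\infty(1+t)^\epsilon|\tau_{h,i}(t)|\,dt<\infty\quad\text{for some }\epsilon>0 .\tag{4}$$

Neither the bound nor $\epsilon$ is known, and no contact-free period is assumed. The *task-space impulse* of the torque is

$$\Pi_i(t)=\int_0^tJ_i(q_i)\tau_{h,i}\,dr .\tag{5}$$

We also need the Łojasiewicz inequality.

*Lemma 2 ([28, Theorem 6.4]):* Let $F_1,F_2$ be continuous functions with subanalytic graphs on a compact set, and suppose that $F_2$ vanishes wherever $F_1$ does. Then $|F_2|\le L|F_1|^c$ for some $L,c>0$.

Analytic images of compact boxes are subanalytic. So are their finite intersections, the distance functions to subanalytic sets, and finite maxima and level sets of such functions [28]. This covers our uses of the lemma.

Throughout, $c$ and $L$ denote positive constants that may change from line to line and may depend on the trajectory. A signal converges *at a power rate* if its distance from its limit is $O(t^{-c})$.

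## III. Adaptive Control and Stability/Manipulability Analysis

Choose positive constants $h,\bar a,\beta,\delta$, gains $\mu_i\ge0$, and symmetric positive definite matrices $K_i,\Gamma_i$. The robots share $h$, $\delta$ and a clock. Let

$$t_k=2kh,\qquad \mathcal I_k=[t_k,t_k+h],\qquad a_k=\bar a/\ln(k+2),\qquad k\ge0 .$$

*Joint servo.* Robot $i$ generates set points $\bar q_{i,k}\in\mathcal Q_i$, with $\bar q_{i,0}$ arbitrary. It probes around $\bar q_{i,k}$ during $\mathcal I_k$ and then moves to the next set point. For $\sigma\in[0,1]$, the desired position is

$$\begin{aligned}q_{d,i}(t_k+\sigma h)&=\bar q_{i,k}+a_k\chi_i(\sigma),\\ q_{d,i}(t_k+h+\sigma h)&=\bar q_{i,k}+(10\sigma^3-15\sigma^4+6\sigma^5)(\bar q_{i,k+1}-\bar q_{i,k}).\end{aligned}\tag{6}$$

With $\omega_j$ the square root of the $j$-th prime, the $j$-th entry of $\chi_i$ is

$$\chi_{i,j}(\sigma)=\sigma^3(1-\sigma)^3\left(e^{\omega_{2j-1}\sigma}+e^{\omega_{2j}\sigma}\right).\tag{7}$$

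This trajectory is tracked by the law of [16]:

$$\dot q_{r,i}=\dot q_{d,i}-\beta(q_i-q_{d,i}),\qquad s_i=\dot q_i-\dot q_{r,i},\tag{8}$$

$$\tau_i=-K_is_i+Y_i\hat\vartheta_i,\qquad \dot{\hat\vartheta}_i=-\Gamma_iY_i^Ts_i,\qquad Y_i=Y_i(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i}).\tag{9}$$

*Parameter estimates.* Two further estimates, $\hat\Theta_i$ and $\vartheta_i^\ast$, start at zero, are updated at the times $t=t_k+h$, and are held in between. With $\dagger$ denoting the pseudoinverse, the first is

$$\hat\Theta_i=\Big(\int_0^td\nu_i\,\phi_i^T\Big)\Big(\int_0^t\phi_i\phi_i^T\,dr\Big)^\dagger .\tag{10}$$

For $t\in\mathcal I_k$, let $\bar\psi_{i,k}(t)$ be the increment of $\psi_i(q_i,\dot q_i)$ since $t_k$, and let $G_{i,k}=\int_{\mathcal I_k}\bar\psi_{i,k}\bar\psi_{i,k}^T\,dt$. If $G_{i,k}$ is invertible, the robot records

$$\vartheta_i^{[k]}=G_{i,k}^{-1}\int_{\mathcal I_k}\bar\psi_{i,k}(t)\Big(\int_{t_k}^t\dot q_i^T\tau_i\,dr\Big)dt .\tag{11}$$

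The estimate $\vartheta_i^\ast$ is the coordinatewise median of all records so far, or zero if there are none.

*Impulse estimate and network filter.* For constant trial parameters $(\Theta,\vartheta)$, define

$$\mathcal P_i(t,\Theta,\vartheta)=\big[JM\dot q_i\big]_0^t-\int_0^t\big[\dot JM\dot q_i+J(C^T\dot q_i-g+\tau_i)\big]dr,\tag{12}$$

where $J,M,C,g$ are computed from $(\Theta,\vartheta)$ along the measured motion. This expression is linear in $\Theta$ and affine in $\vartheta$, so finitely many integrators provide its coefficients. For the true $\vartheta_i$, equation (2) and Property 2 give $\frac d{dt}(M_i\dot q_i)=C_i^T\dot q_i-g_i+\tau_i+\tau_{h,i}$. Therefore

$$\mathcal P_i(t,\Theta,\vartheta_i)=\Theta\int_0^t\frac{\partial\phi_i}{\partial q_i}\tau_{h,i}\,dr\quad\text{for every }\Theta .\tag{13}$$

We set $\hat\Pi_i(t)=\mathcal P_i(t,\hat\Theta_i(t),\vartheta_i^\ast(t))$ and use the filter

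$$x_{o,i}=\eta_i+\mu_i\hat\Pi_i,\qquad \dot\eta_i=-\sum_jw_{ij}\big[x_{o,i}-x_{o,j}(t-T_{ij})\big].\tag{14}$$

As in [1], $x_{o,j}(t)=0$ for $t<0$. The value $x_{o,i}(0)=\eta_i(0)$ is free and may be an approximation of $x_i(0)$.

*Selection of a reachable point.* Put $b=2^{m+2}$. Stage $\ell\ge1$ consists of the instants $t_k$ with $b^\ell\le k<b^{\ell+1}$, and it produces a point $y_i^\ell$ at each robot. Let

$$\delta_\ell=2^{-\ell}\delta,\qquad \lambda_\ell=e^{-\sqrt\ell},\qquad y_i^0=\xi_i^0=x_{o,i}(0).$$

At the first instant of stage $\ell$, robot $i$ stores $\xi_i^\ell=x_{o,i}$ and $\hat{\mathcal X}_i^\ell=\hat\Theta_i\phi_i(\mathcal Q_i)$. It accepts the grid pairs in

$$\mathcal A_i^\ell=\Big\{(\rho,y)\in\delta_\ell\mathbb Z^{1+m}:\ \mathrm{dist}(y,\hat{\mathcal X}_i^\ell)\le\sqrt m\,\delta_\ell,\ \ |y-\xi_i^\ell|+\lambda_\ell|y-y_i^{\ell-1}|\le\rho\Big\}.\tag{15}$$

Pairs are ordered lexicographically with $\rho$ first. Messages carry their stage number. Each stage has two phases.

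- *Bidding* ($b^\ell\le k<2b^\ell$). At $t_k$, robot $i$ sends the least element of $\mathcal A_i^\ell$ that is at least as large as every bid of this stage received before $t_k$. This element exists, since a finite nonempty set of points $y$ passes the first test in (15), each with all sufficiently large $\rho$.
- *Relaying* ($2b^\ell\le k<b^{\ell+1}$). Robot $i$ starts from the $y$-part of its last bid and sends its current point at each instant. At each later $t_k$, it first replaces this point by the arithmetic mean of itself and the points of this phase received in $[t_{k-1},t_k)$. Its last point is $y_i^\ell$.

*Set points.* At time $t_k+h$, with $t_k$ in stage $\ell$, robot $i$ forms the target

$$x_{d,i,k}=x_{o,i}(t_k+h)+y_i^{\ell-1}-\xi_i^{\ell-1}.\tag{16}$$

For $k<b$, the last two terms are omitted. The next set point $\bar q_{i,k+1}$ is the lexicographically least minimizer of

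$$|\hat\Theta_i\phi_i(q)-x_{d,i,k}|+a_k|q-\bar q_{i,k}|,\qquad q\in\mathcal Q_i .\tag{17}$$

*Remark 1:* No Jacobian is inverted, and no robot needs to know $n$, the delays, or another robot's model. In $\hat\Pi_i$, the whole past is evaluated with the present estimates. A push that was first mistaken for a gravity error is therefore credited later.

*Theorem 1:* Suppose that Properties 1–3 hold, the graph has a directed spanning tree, the delays are finite constants, $\mathcal X\ne\emptyset$, and the external torques are transient. Define

$$\bar x=\frac{\sum_{j=1}^n\gamma_j\Big[x_{o,j}(0)+\mu_j\int_0^\infty J_j(q_j)\tau_{h,j}\,dt\Big]}{1+\sum_{i,j}\gamma_iw_{ij}T_{ij}} .\tag{18}$$

For all parameters and initial states, the controller (6)–(17) ensures the following almost surely.

1. The signals $q_i,\dot q_i,\tau_i$ are bounded, $\dot q_i\to0$, and $\dot x_i\to0$. There is a point $x^\ast$ of $\mathcal X$ nearest to $\bar x$ such that $|x_i-x^\ast|\to\mathrm{dist}(x^\ast,\mathcal X_i)$ for every $i$.
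2. All $x_i$ converge to $\bar x$ if and only if $\bar x$ lies in every workspace. If $\mathcal X\subseteq\mathcal X_i$ for all $i$, as is automatic on a strongly connected graph, all $x_i$ converge to $x^\ast$.
3. Let $i$ be a root with $\mu_i>0$ whose workspace lies in no affine hyperplane, and let the other robots be untouched. For every $x_h\in\mathcal X$, $\varepsilon>0$ and $t^\ast\ge0$, there is a transient torque $\tau_{h,i}$ that vanishes before $t^\ast$, satisfies $\|\tau_{h,i}\|_2+\|\tau_{h,i}\|_\infty\le\varepsilon$, and gives $x^\ast=x_h$.

The proof rests on three propositions. The first shows that the probing is informative at every set point, singular or not. Dropping the index $i$, let $\mathcal F$ be the finite-dimensional space of functions of $(q,\dot q)$ spanned by $1$ and the entries of $\phi$, $\partial\phi/\partial q$ and $\psi$. Fix a norm on $\mathcal F$, and let $\zeta=(\chi,\chi'/h)$.

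*Proposition 1:* There are an integer $N\ge1$ and $c_0>0$ such that

$$\big\|F\big((\bar q,0)+a\tilde\zeta(\cdot)\big)\big\|_{\mathcal L_2[0,1]}\ge c_0a^N\|F\|\tag{19}$$

for all $F\in\mathcal F$, $\bar q\in\mathcal Q$, $0<a\le c_0$, and continuous $\tilde\zeta$ with $\sup|\tilde\zeta-\zeta|\le c_0$.

*Proof:* We first show that no nonzero polynomial $P$ vanishes along $\zeta$. Write $\zeta=A(\sigma)z(\sigma)$ with $z_j=e^{\omega_j\sigma}$. Up to a permutation of rows, the polynomial matrix $A$ is block diagonal, with $2\times2$ blocks of determinant $\sigma^6(1-\sigma)^6(\omega_{2j}-\omega_{2j-1})/h$. Thus $P(A(\sigma)z)$ is a nonzero polynomial in $(\sigma,z)$. The $\omega_j$ are linearly independent over the rationals, so distinct monomials in $z(\sigma)$ are exponentials with distinct exponents. Such exponentials are linearly independent over the polynomials in $\sigma$. Hence $P(\zeta)\not\equiv0$.

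Next fix $\bar q$, and consider the subspaces of functions in $\mathcal F$ whose degree-$N$ Taylor polynomial at $(\bar q,0)$ is zero. They decrease with $N$ and, by analyticity, have trivial intersection. One of them is therefore trivial. Injectivity of the Taylor map persists near $\bar q$. By compactness of $\mathcal Q$, there is a single $N$ for which the Taylor polynomial $P_{\bar q}$ of $F$ has coefficient norm at least $c\|F\|$ for all $\bar q\in\mathcal Q$. For $a\le1$, the polynomial $P_{\bar q}(a\,\cdot)$ has coefficient norm at least $ca^N\|F\|$.

By the first paragraph, the Gram matrix of the monomials of degree at most $N$ along $\zeta$ is positive definite. It stays uniformly so for $\tilde\zeta$ near $\zeta$. Thus $\|P_{\bar q}(a\tilde\zeta)\|_2\ge ca^N\|F\|$. The Taylor remainder is at most $La^{N+1}\|F\|$, which gives (19) for small $a$. ∎

The second proposition adds an input to the delayed averaging of [2], [3].

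*Proposition 2:* Let the graph have a directed spanning tree. If the signals $u_i=\mu_i\hat\Pi_i$ are locally bounded and converge to $\bar u_i$ at a power rate, then every $x_{o,i}$ converges at a power rate to $\kappa\sum_j\gamma_j[x_{o,j}(0)+\bar u_j]$.

*Proof:* It suffices to treat one coordinate. The characteristic matrix of (14) is

$$\Delta(p)=pI_n+\mathrm{diag}\Big[\sum_jw_{ij}\Big]-\big[w_{ij}e^{-T_{ij}p}\big].$$

It is strictly diagonally dominant, hence invertible, if $\mathrm{Re}\,p\ge0$ and $p\ne0$. By Lemma 1, the adjugate of $\Delta(0)=\mathcal L_w$ is a nonzero multiple of $1_n\gamma^T$. Since $\gamma^T\Delta'(0)1_n=1/\kappa$, Jacobi's formula shows that zero is a simple root of $\det\Delta$. The residue of $\Delta^{-1}$ there is $X_\infty=\kappa1_n\gamma^T$.

A retarded equation has finitely many characteristic roots in each right half-plane. Its fundamental solution is the sum of the corresponding residue terms and a remainder of lower exponential order [29]. Hence the fundamental solution $X$ converges to $X_\infty$ exponentially. The equation itself and $\mathcal L_wX_\infty=0$ then show that $\dot X\to0$ exponentially. Variation of constants gives

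$$x_o(t)=X(t)\eta(0)+u(t)+\int_0^t\dot X(t-r)u(r)\,dr .$$

Splitting the integral at $t/2$ shows that $x_o\to X_\infty[\eta(0)+\bar u]$ at a power rate. ∎

For the third proposition, we say that a set $\mathcal R$ of robots satisfies *condition (C)* if its members receive only from one another and there is an integer $d$ with the following property. For every $k$, the pairs $(i,j)$ for which some message sent by $j$ at or after $t_k$ reaches $i$ before $t_{k+d}$ form a strongly connected graph on $\mathcal R$. The roots of a fixed graph with constant delays satisfy (C).

*Proposition 3:* Let $\mathcal R$ satisfy (C), and let $\mathcal X=\bigcap_{i\in\mathcal R}\mathcal X_i\ne\emptyset$. For $i\in\mathcal R$, suppose that $\hat\Theta_i-\Theta_i=o(t^{-1/3})$ and that $x_{o,i}\to\bar x_i$ at a power rate. Then, for large $\ell$, the points $y_i^\ell$, $i\in\mathcal R$, have a common value $y^\ell$. Moreover, $y^\ell-x^\ast=O(e^{-c\sqrt\ell})$ for some minimizer $x^\ast$ over $\mathcal X$ of

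$$\Psi(y)=\max_{i\in\mathcal R}|y-\bar x_i| .$$

*Proof:* All indices range over $\mathcal R$. The accepted points are bounded uniformly in $\ell$, and so are their convex combinations $y_i^\ell$. Since $b^{1/3}\ge2$, the Hausdorff distance between $\hat{\mathcal X}_i^\ell$ and $\mathcal X_i$ is $o(\delta_\ell)$.

Every $w\in\mathcal X$ is within $\sqrt m\,\delta_\ell/2$ of a grid point. For large $\ell$, uniformly in $w$, this grid point passes the first test in (15) for all $i$. So $\bigcap_i\mathcal A_i^\ell$ has a least element $z^\ell=(\rho^\ell,y^\ell)$, and

$$\rho^\ell\le\max_i\big(|w-\xi_i^\ell|+\lambda_\ell|w-y_i^{\ell-1}|\big)+(1+\sqrt m)\delta_\ell\quad\text{for all }w\in\mathcal X .\tag{20}$$

In particular, $\rho^\ell$ is bounded, and each $\mathcal A_i^\ell$ has $O(2^{(m+1)\ell})$ elements not exceeding $z^\ell$.

The bids of each robot are nondecreasing. By induction none exceeds $z^\ell$, because every robot accepts $z^\ell$. If all bids coincide, they are accepted by all robots and so equal $z^\ell$. If they differ at $t_k$, condition (C) provides a robot without the largest bid that hears from a robot with it. That robot raises its bid by $t_{k+d}$, provided bidding is still in progress. Agreement thus takes $O(2^{(m+1)\ell})=o(b^\ell)$ instants. For large $\ell$ it occurs within the bidding phase, and relaying leaves the common point $y^\ell$ unchanged.

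Let $\Psi^\ast$ be the minimum of $\Psi$ on $\mathcal X$, and let $\mathcal S$ be the set of minimizers. We have $\max_i\mathrm{dist}(y^\ell,\mathcal X_i)=O(\delta_\ell)$. Apply Lemma 2 on a large ball to $\max_i\mathrm{dist}(\cdot,\mathcal X_i)$ and $\mathrm{dist}(\cdot,\mathcal X)$. It yields $\bar y^\ell\in\mathcal X$ with $|y^\ell-\bar y^\ell|=O(e^{-c\ell})$. Also $\xi_i^\ell-\bar x_i=O(e^{-c\ell})$.

In (20), take for $w$ a point of $\mathcal S$ nearest to $y^{\ell-1}$. Together with the second test in (15), this gives, for large $\ell$,

$$\big[\Psi(\bar y^\ell)-\Psi^\ast\big]+\lambda_\ell|y^\ell-y^{\ell-1}|\le\lambda_\ell\,\mathrm{dist}(y^{\ell-1},\mathcal S)+O(e^{-c\ell}).\tag{21}$$

Both terms on the left are nonnegative, so the first is $O(\lambda_\ell)$. Lemma 2, applied on $\mathcal X$ to $\Psi-\Psi^\ast$ and $\mathrm{dist}(\cdot,\mathcal S)$, then gives $\mathrm{dist}(y^\ell,\mathcal S)=O(e^{-c\sqrt\ell})$. Dividing (21) by $\lambda_\ell$ gives $|y^\ell-y^{\ell-1}|=O(e^{-c\sqrt\ell})$. These increments are summable, with tails of the same form for a smaller $c$. Hence $y^\ell$ converges at the stated rate to a point of $\mathcal S$. ∎

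*Proof of Theorem 1:* In Steps 1–3 we consider one robot and omit its index.

*Step 1: tracking.* Whatever set points are selected in $\mathcal Q$, the function $q_d$ is $C^2$, with fixed bounds on $q_d,\dot q_d,\ddot q_d$. Let

$$V=\tfrac12s^TMs+\tfrac12(\hat\vartheta-\vartheta)^T\Gamma^{-1}(\hat\vartheta-\vartheta).$$

Properties 2 and 3 give

$$\dot V=-s^TKs+s^T\tau_h\le-\tfrac12s^TKs+\tfrac12\tau_h^TK^{-1}\tau_h .\tag{22}$$

A transient torque is in $\mathcal L_2$. Hence $s\in\mathcal L_2\cap\mathcal L_\infty$ and $\hat\vartheta$ is bounded. The error $\tilde q=q-q_d$ obeys $\dot{\tilde q}=-\beta\tilde q+s$, so $E=(\tilde q,\dot{\tilde q})\in\mathcal L_2\cap\mathcal L_\infty$.

The solution therefore exists for all time, and $q,\dot q,\tau$ are bounded. These bounds depend on the external torque only through an upper bound on $\|\tau_h\|_2$. Since $\tau_h$ is bounded, (2) shows that $\ddot q$ is bounded. Thus $E$ is Lipschitz and square-integrable, and so $E\to0$.

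*Step 2: excitation.* Call $k$ *good* if $a_k\le c_0$ and $|E|\le c_0a_k$ throughout $\mathcal I_k$. If the second condition fails, the Lipschitz property gives $|E|\ge c_0a_k/2$ on a subinterval of length at least $ca_k$. Then $\int_{\mathcal I_k}|E|^2dt\ge ca_k^3$. Since $E\in\mathcal L_2$ and $a_k$ decreases to zero, all but $O(\ln^3k)$ of the indices $0,\dots,k$ are good.

For a good $k$, Proposition 1 applies with $\tilde\zeta(\sigma)=\zeta(\sigma)+E(t_k+\sigma h)/a_k$. For unit vectors $v$, the norms of $v^T\phi$ and of $v^T\psi$ minus any constant are bounded below in $\mathcal F$, by linear independence. Therefore

$$\int_{\mathcal I_k}\phi\phi^Tdt\succeq ca_k^{2N}I,\qquad G_k\succeq ca_k^{2N}I\qquad\text{for good }k.\tag{23}$$

Steps 1 and 2 have used only $\tau_h\in\mathcal L_2\cap\mathcal L_\infty$.

*Step 3: estimation.* By (23), $\int_0^t\phi\phi^Tdr\succeq ct(\ln t)^{-2N}I$ for large $t$. Each entry of $\int_0^t\Sigma\,dB\,\phi^T$ is a continuous local martingale with quadratic variation $O(t)$. Such a martingale is a time-changed Brownian motion, so it is almost surely $O(t^{3/5})$ by the law of the iterated logarithm [30]. From (3) and (10),

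$$\hat\Theta-\Theta=O(t^{-2/5}\ln^{2N}t)=o(t^{-1/3}).\tag{24}$$

On $\mathcal I_j$, the energy balance reads $\int_{t_j}^t\dot q^T\tau\,dr=\bar\psi_j^T\vartheta-\int_{t_j}^t\dot q^T\tau_h\,dr$. A least-squares error is at most $\lambda_{\min}(G_j)^{-1/2}$ times the $\mathcal L_2$ norm of the disturbance. With $D_j=\int_{\mathcal I_j}|\tau_h|\,dt$, we obtain

$$|\vartheta^{[j]}-\vartheta|\le La_j^{-N}D_j\qquad\text{for good }j .$$

By (4), $\sum_{j\ge k/8}D_j\le L_0k^{-\epsilon}$ for some $L_0>0$. Thus at most $k/8$ indices $j\ge k/8$ have $D_j>8L_0k^{-1-\epsilon}$. Discard these indices, those below $k/8$, and those that are not good. At least $3k/4-O(\ln^3k)$ of the indices $0,\dots,k$ remain.

For large $k$, more than half of the records are therefore within $Lk^{-1-\epsilon}a_k^{-N}$ of $\vartheta$. The same bound holds for the median in each coordinate, so

$$\vartheta^\ast-\vartheta=O(t^{-1-\epsilon}\ln^Nt).\tag{25}$$

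The coefficients of $\mathcal P(t,\cdot,\cdot)$ are $O(t)$ by Step 1. Equations (13), (24) and (25) give

$$\hat\Pi(t)=\hat\Theta(t)\int_0^t\frac{\partial\phi}{\partial q}\tau_h\,dr+O(t^{-\epsilon}\ln^Nt).$$

By (4), the integral converges with a tail of order $t^{-\epsilon}$. Hence $\hat\Pi\to\Pi(\infty)$ at a power rate.

*Step 4: agreement on the target.* Proposition 2 shows that all $x_{o,i}$ converge to $\bar x$ at a power rate. Proposition 3 applies to the roots with $\Psi(y)=|y-\bar x|$. It gives a point $x^\ast\in\mathcal X$ nearest to $\bar x$ with $y^\ell-x^\ast=O(e^{-c\sqrt\ell})$.

Consider the relaying phase of a late stage, throughout which the roots hold $y^\ell$. Let $d_{ij}=\lfloor T_{ij}/(2h)\rfloor+1$, and let $d\ge1$ bound these integers. After the first $d$ instants, the point of robot $i$ at instant $k$ is the mean of its own previous point and the point of each neighbor $j$ at instant $k-d_{ij}$. Every weight is at least $1/n$.

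Let $H_k$ be the largest distance from $y^\ell$ among all robots at the instants $k-d,\dots,k$. No later distance in this phase exceeds $H_k$. By induction on $r$, a robot at graph distance $r$ from $\mathcal R$ is within $(1-n^{-r})H_k$ of $y^\ell$ from instant $k+rd$ onward. Hence

$$H_{k+nd}\le(1-n^{-n})H_k .$$

The initial distances are bounded uniformly in $\ell$, and the phase has $(b-2)b^\ell$ instants. Thus $y_i^\ell-y^\ell=O(e^{-cb^\ell})$ for every $i$.

In stage $\ell$, the amplitude $a_k$ is of order $1/\ell$. All the errors just obtained are $o(1/\ell)$. By (16) and (24),

$$\epsilon_{i,k}:=|x_{d,i,k}-x^\ast|+\max_{q\in\mathcal Q_i}|\hat\Theta_i(t_k+h)\phi_i(q)-f_i(q)|=o(a_k).\tag{26}$$

*Step 5: motion of the robots.* Let $\mathcal Z_i$ be the compact set of minimizers of $|f_i(q)-x^\ast|$ over $\mathcal Q_i$. In (17), compare $\bar q_{i,k+1}$ with a point of $\mathcal Z_i$ nearest to $\bar q_{i,k}$. This gives

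$$\big[|f_i(\bar q_{i,k+1})-x^\ast|-\mathrm{dist}(x^\ast,\mathcal X_i)\big]+a_k|\bar q_{i,k+1}-\bar q_{i,k}|\le2\epsilon_{i,k}+a_k\,\mathrm{dist}(\bar q_{i,k},\mathcal Z_i).\tag{27}$$

Both terms on the left are nonnegative, and the right side tends to zero. So the bracket tends to zero, and compactness gives $\mathrm{dist}(\bar q_{i,k},\mathcal Z_i)\to0$. Dividing (27) by $a_k$ and using (26) gives $\bar q_{i,k+1}-\bar q_{i,k}\to0$.

By (6) and Step 1, both $\dot q_i$ and $q_i-\bar q_{i,k}$ tend to zero uniformly on $[t_k,t_{k+1}]$. Since $q_i$ is bounded, assertion 1 follows.

If $\bar x$ lies in every workspace, then $x^\ast=\bar x$ and all robots converge to it. Conversely, the roots always converge to $x^\ast$. If all robots converge to $\bar x$, then $x^\ast=\bar x$ and every $\mathrm{dist}(\bar x,\mathcal X_i)$ is zero. The last claim of assertion 2 is immediate from assertion 1.

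*Step 6: manipulability.* Since $\gamma_i\mu_i>0$, there is a vector $\Pi^\ast$ such that $\Pi_i(\infty)=\Pi^\ast$ makes (18) equal to $x_h$. For $t\ge t^\ast$ and a constant $k_h\in(0,1]$, let the operator apply

$$\tau_{h,i}=k_hJ_i^Tv,\qquad v=\Pi^\ast-\Pi_i(t).$$

Then $\dot v=-k_hJ_iJ_i^Tv$ and $\frac d{dt}|v|^2=-2|\tau_{h,i}|^2/k_h$. On the interval of existence, it follows that

$$|v|\le|\Pi^\ast|,\qquad \|\tau_{h,i}\|_2^2\le k_h|\Pi^\ast|^2/2 .$$

By (22), the solution is global, and $q_i$ has a bound independent of $k_h$ and of the noise. Hence $\|\tau_{h,i}\|_\infty\le Lk_h$ with a deterministic $L$. Both norms are as small as required when $k_h$ is small.

It remains to show that this torque is transient and that $v\to0$. Steps 1 and 2 apply to it. If $J_i^T(q)v_0$ vanished identically for some $v_0\neq0$, then $v_0^Tf_i$ would be constant, contrary to the hypothesis on $\mathcal X_i$. The entries of $J_i^Tv_0$ belong to $\mathcal F$. So, for good $k$ with $t_k\ge t^\ast$, Proposition 1 gives

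$$\|J_i^Tv(t_k)\|_{\mathcal L_2(\mathcal I_k)}\ge ca_k^N|v(t_k)| .$$

The equation for $v$ gives $|v(t)-v(t_k)|\le L\|J_i^Tv\|_{\mathcal L_2(\mathcal I_k)}$ on $\mathcal I_k$. By the triangle inequality, $\|J_i^Tv\|_{\mathcal L_2(\mathcal I_k)}\ge ca_k^N|v(t_k)|$ with a smaller $c$. Therefore

$$|v(t_{k+1})|^2\le(1-ck_ha_k^{2N})\,|v(t_k)|^2 .$$

For the other $k$, $|v|$ does not increase. The count of good indices now yields $|v(t)|=O\big(\exp(-ct/\ln^{2N}t)\big)$. Thus (4) holds and $\Pi_i(\infty)=\Pi^\ast$. Assertion 1 gives $x^\ast=\bar x=x_h$. ∎

*Remark 2:* For revolute arms, $x_i(t)$ always lies in the compact set $\mathcal X_i$. Consensus under any controller therefore forces $\bigcap_i\mathcal X_i\ne\emptyset$. On a strongly connected graph, Theorem 1 shows that this elementary necessary condition is sufficient. On a graph with a spanning tree, assertion 2 shows that these arms attain the free-motion value of [1] whenever any controller could attain it.

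*Remark 3:* By (18), $\kappa\gamma_i\mu_i$ is an exact manipulability index: it is the displacement of $\bar x$ per unit task-space impulse at robot $i$. The impulse can also be exact at finite times. A record (11) from a contact-free interval equals $\vartheta_i$, so $\vartheta_i^\ast=\vartheta_i$ whenever such records form a strict majority. If also $\Sigma_i=0$ and the Gram matrix in (10) is invertible, then $\hat\Pi_i(t)=\Pi_i(t)$ by (13).

*Remark 4:* The controller is more demanding than that of [1]. It uses a common clock, a growing list of records, and global searches in (15) and (17). Its stages lengthen geometrically, and its probing amplitude $a_k$ decays only logarithmically, although $\bar a$ may be arbitrarily small. The boxes $\mathcal Q_i$ constrain the set points but not the transients. We make no claim about passivity or about permanent loads, which violate (4).

## IV. Adaptive Kinematic Control and Switching Topologies

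The torque law (9) enters the proof of assertions 1 and 2 only in Step 1. The separation of the kinematic and dynamic loops emphasized in [1] is therefore retained.

*Theorem 2:* Under the hypotheses of Theorem 1, replace (9) by any causal inner controller that receives the velocity command (8) and ensures $s_i\in\mathcal L_2$ and $\dot s_i\in\mathcal L_\infty$. Set $\mu_i=0$ for every robot whose joint velocity or applied torque cannot be read. Then assertions 1 and 2 of Theorem 1 hold almost surely.

*Proof:* A Lipschitz square-integrable function is bounded, so $s_i\in\mathcal L_\infty$. By (8), the error $E$ of Step 1 is bounded, square-integrable and Lipschitz. Hence $\ddot q_i$ is bounded, and so is $\tau_i$ by (2). These are the conclusions of Step 1 that Steps 2–5 use. A robot with $\mu_i=0$ does not need to compute (11) or (12). ∎

Condition (C) allows switching links, bounded time-varying delays and lost messages. It gives a second extension.

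*Theorem 3:* Suppose that Properties 1–3 hold, the external torques are transient, the set of all robots satisfies (C), and $\mathcal X=\bigcap_{i=1}^n\mathcal X_i\ne\emptyset$. Use (6)–(17) with $\dot\eta_i=0$ in (14). Then, from every initial state and almost surely, $\dot x_i\to0$ and all $x_i$ converge to one minimizer $x^\ast$ over $\mathcal X$ of

$$\Psi(y)=\max_i|y-\bar x_i|,\qquad \bar x_i=x_{o,i}(0)+\mu_i\Pi_i(\infty).$$

Assertion 3 of Theorem 1 holds with every robot counted as a root.

*Proof:* Steps 1–3 show that $x_{o,i}\to\bar x_i$ at a power rate. Proposition 3, applied to all robots, gives (26). Step 5 then gives convergence.

By Step 6, the operator can assign any value to $\bar x_i$ with arbitrarily small torque. If $n=1$, choose $\bar x_i=x_h$. Otherwise, let $j\ne i$ maximize $|\bar x_j-x_h|$, and choose $\bar x_i=2x_h-\bar x_j$. Then $\Psi(x_h)=|\bar x_j-x_h|$, and the parallelogram law gives $\Psi(y)^2\ge\Psi(x_h)^2+|y-x_h|^2$. So $x_h$ is the only minimizer. ∎

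*Remark 5:* Theorem 2 asks for bounded $\dot s_i$, whereas the kinematic theorem of [1] asks for bounded $s_i$. Theorem 3 needs joint strong connectivity, so that every robot can reject an unreachable point. In that scheme, the other robots learn of a push only through the stages.

## V. Analytical Examples

We give examples that can be checked by hand. No numerical simulations are reported.

### A. Unreachable Averages and Disconnected Workspaces

Take two planar revolute arms based at the origin, each with link lengths $2$ and $1$. Their workspace is the annulus $1\le|x|\le3$. Let $w_{12}=w_{21}=1$, $T_{12}=T_{21}=2$, and $x_i(0)=x_{o,i}(0)=(2,0)$.

The scaled weighted average is $(2/3,0)$, which neither arm can reach. The nonsingularity hypotheses of [1] therefore cannot hold here for $\alpha>0$, although both arms start at the same regular point. By Theorem 1, our controller brings both arms in free motion to $(1,0)$, where they are folded and singular.

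Now take link lengths $3$ and $1/2$, with bases at $(2,0)$ and $(-2,0)$. The common workspace contains $(0,\pm2)$ and misses the horizontal axis, so it is disconnected. Assertion 3 lets an operator select a consensus value in either part with arbitrarily small torque.

### B. Unknown Gravity

Let the only root be a vertical slider with $\vartheta_1\ddot q+\vartheta_2=\tau+\tau_h$ and $x=q$. It has no neighbors. With $\alpha=0$ and a diagonal adaptation gain, the controller of [1] reduces to $\tau=-K\dot q+\hat\vartheta_2$ and $\dot{\hat\vartheta}_2=-\Gamma\dot q$. Hence

$$\vartheta_1\ddot q+K\dot q+\Gamma\,[q-q(0)]=\hat\vartheta_2(0)-\vartheta_2+\tau_h .$$

The adaptation acts as a spring, and the limit of $q$ is the same for every $\tau_h\in\mathcal L_2$. Thus $1/\alpha=\infty$ does not by itself make the consensus value adjustable. Under Theorem 1, a transient torque on the same slider shifts $\bar x$ by exactly $\kappa\mu\int_0^\infty\tau_h\,dt$.

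### C. Exactness Can Exclude Fast Settling

Consider a single carriage on a rail, with its distance from a point off the rail as the task variable:

$$\vartheta\ddot q=\tau+\tau_h,\qquad x=f(q)=\sqrt{1+q^2},\qquad \mathcal Q=[1,3].$$

There is no noise, and only the mass $\vartheta\in(1,2)$ is unknown.

*Proposition 4:* Suppose that a deterministic causal controller using $q,\dot q,x$ ensures assertion 1 of Theorem 1, with a fixed $\mu>0$, for every such mass and every transient torque. Consider a nonconstant motion under a transient torque that starts at rest and has $x^\ast$ in the interior of $\mathcal X$. Then no bound $|\ddot q(t)|\le L(1+t)^{-1-c}$ with $c>0$ holds.

*Proof:* If such a bound held, $\tau_h+\Delta\ddot q$ would be transient for every constant $\Delta$. For small $\Delta\ne0$, this torque acting on the mass $\vartheta+\Delta$ produces the same measurements, control and motion. Since $x^\ast$ is interior to the interval $\mathcal X$, we have $\bar x=x^\ast$ in both cases. Subtracting the two versions of (18) and integrating by parts gives

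$$0=\int_0^\infty f'(q)\ddot q\,dt=-\int_0^\infty f''(q)\dot q^2\,dt .$$

The boundary terms vanish because $\dot q(0)=0$, $\dot q\to0$ and $|f'|\le1$. As $f''>0$ and the motion is not constant, this is a contradiction. ∎

Some slowly decaying motion is thus unavoidable in a theorem of this generality. We do not claim that the logarithmic decay of $a_k$ is optimal.

## VI. Conclusion

We have studied uncertain robots with analytic regressors, exact joint measurements and a common clock, under transient external torques. Their task-space consensus is governed by the intersection of their workspaces and needs no rank condition on the Jacobians. On a delayed graph with a spanning tree and intersecting root workspaces, the limit is a point of that intersection nearest to the explicit value (18), and every robot able to reach it converges to it. An operator at a root whose workspace lies in no hyperplane can select this point with arbitrarily small torque, despite unknown gravity. The best possible settling rate and the behavior under permanent contact remain open.
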